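# CONSISTENT WINDOW ESTIMATION WITH FREELY CHOSEN WINDOWS

Claude

*Autonomous unpublished manuscript*

Spiegelman and Sacks showed that averaging over a ball of prescribed radius gives a universally consistent regression estimate. We let the window be picked at each point, by any use of the data, from an arbitrary measurable system of sets in a complete separable metric space. Suppose that the system has finite Besicovitch number and finite Vapnik–Chervonenkis dimension, and that the windows shrink without becoming too small. Then the estimate converges in $L_r$, almost surely and in mean, whenever $r>1$ and the response has an $r$th moment. For $r=1$ an $L\log L$ moment suffices. For translates and dilates of star bodies of bounded eccentricity in $R^d$, used over an unbounded range of scales, both finiteness conditions and the $L\log L$ condition are necessary.

**1. Introduction.** Suppose that $(\theta,X),(\theta_1,X_1),\dots$ are independent and identically distributed, that $\theta$ is real and integrable, and that $X$ has law $\mu$ on a complete separable metric space $\mathcal X$. The function $\delta(x)=E[\theta\mid X=x]$ is to be estimated from the first $n$ pairs. A window estimate takes a set $W$ containing $x$ and reports

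$$\delta_n(W)=\frac{\sum_{i\le n}\theta_iI_W(X_i)}{\max\{1,K_n(W)\}},\qquad K_n(W)=\sum_{i\le n}I_W(X_i).\tag{1.1}$$

Write $S(x,b)$ for a closed ball, and $C(S,\rho)$ for the least number of closed balls of radius $\rho$ covering $S$. The space $R^d$ always carries a norm, and $C(\rho)$ refers to its unit ball.

Spiegelman and Sacks (1980, Theorem 1) took $\mathcal X=R^d$ and $W=S(x,b_n)$, with $b_n\to0$ and $nb_n^d\to\infty$. They proved that $E\int|\delta_n(S(x,b_n))-\delta(x)|^r\mu(dx)\to0$ whenever $r\ge1$ and $E|\theta|^r<\infty$; see also Devroye and Wagner (1980). Their proof uses the criterion of Stone (1977), in which the weights may not depend on the responses.

Almost sure convergence was obtained for bounded $\theta$ by Devroye and Krzyżak (1989). Walk (2005) and Hansmann, Kohler and Walk (2019) allow unbounded $\theta$ under further conditions on the kernel or the bandwidths. For nearest neighbors, see Devroye, Györfi, Krzyżak and Lugosi (1994) and, for mean convergence in metric spaces, Györfi, Pestov, Walk and Weiss (2026). The closest result on local, data-driven bandwidths is that of Einmahl and Mason (2005). They get uniform convergence on compact sets, but need a continuous positive density, and either bounded responses or bounded conditional moments of order above two. Bettinger, Portier and Saumard (2026) give rates for Vapnik–Chervonenkis families of windows when $\delta$ is Lipschitz. Balsubramani, Dasgupta, Freund and Moran (2019) prove universal consistency of a particular local choice of ball for binary responses.

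We shall make no assumption on $\mu$, on $\delta$, or on the way the window is selected. Fix positive numbers $b_n\to0$ and one of the following two size rules for a window $W$ at $x$:

(A) $W\supset S(x,a_n)$, where $0<a_n\le b_n$ and $C(S,a_n/2)/n\to0$ for every compact $S$ (in $R^d$ this means $na_n^d\to\infty$);

(B) $K_n(W)\ge k_n$, where $k_n\to\infty$.

Call $W$ *admissible* if it obeys the rule and lies in $S(x,b_n)$. The error of every choice of an admissible window, even one made with knowledge of $\delta$, is at most

$$\Delta_n(x)=\sup\{|\delta_n(W)-\delta(x)|:\ W\text{ is an admissible window at }x\}.\tag{1.2}$$

Our main result, Theorem 2, assumes that the two numbers $\gamma$ and $v$ defined below are finite. It shows that $\int\Delta_n^r\,d\mu\to0$, almost surely and in mean, if $r>1$ and $E|\theta|^r<\infty$. The same holds for $r=1$ if $E|\theta|\log^+|\theta|<\infty$, and integrability alone suffices in $R^d$ under (A) with $b_n/a_n$ bounded. The Spiegelman–Sacks theorem is the statement about means for balls with $a_n=b_n$.

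Stone's domination condition is replaced by an almost sure maximal inequality, which for $r>1$ holds if and only if $\gamma<\infty$ (Theorem 1). Its proof rests on a counting argument (Lemma 2) that uses no geometry. Theorem 3 gives converses to Theorem 2. These are proved only for translates and dilates of star bodies, under the size conditions stated there.

DEFINITION. A *window system* assigns to each $x\in\mathcal X$ a nonempty family of Borel sets containing $x$. These are the *windows at* $x$, and $x$ is their *center*. Several windows are *separated* if none contains the center of another. The *Besicovitch number* $\gamma$ is the supremum of the number of separated windows having a common point. The *dimension* $v$ is the supremum over $x$ of the Vapnik–Chervonenkis dimension of the windows at $x$.

For metric balls, the connection between $\gamma$ and maximal inequalities for a fixed measure is known; see Aldaz (2021). The difficulty here is that the averages are taken over the sample, while the error is integrated against $\mu$.

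**2. Results.** We assume that the windows are indexed by a standard Borel space in such a way that the center map and the membership relation are Borel. The suprema below are then universally measurable, and all measures are taken to be completed. An empty supremum is $0$. The unit mass at $u$ is $\varepsilon_u$, and $c$ denotes constants that may change from line to line. We write $Y_n\preceq a$ to mean that $\limsup Y_n\le a$ almost surely and $\limsup EY_n\le a$.

LEMMA 1. *Let $\gamma<\infty$. Let $\nu$ and $\omega$ be finite measures, $\omega$ having finite support. Let $U$ be the set of centers of windows $W$ with $\nu(W)\le\omega(W)$ and $\omega(W)>0$. Then $\nu(U)\le2\gamma\,\omega(\mathcal X)$.*

PROOF. We use a familiar greedy selection for directed graphs. By the measurable selection theorem, choose such a window $W_x$ measurably for $x\in U$. Start with $U'=U$. As long as $\nu(U')>0$, there is an $x\in U'$ with

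$$\nu\{y\in U':x\in W_y\}\le\nu(U'\cap W_x),$$

because the two sides have the same integral over $U'$. Select $W_x$, and delete from $U'$ every $y$ with $y\in W_x$ or $x\in W_y$. The deleted mass is at most $2\omega(W_x)$.

The selected windows are separated, so no point lies in more than $\gamma$ of them. Each meets the support of $\omega$, so the process stops. Summing over the selected windows gives $\nu(U)\le2\sum\omega(W_x)\le2\gamma\,\omega(\mathcal X)$. ∎

For $p>0$, let $B(x,p)$ be the union of the windows at $x$ with $\mu(W)\le p$. Taking $\nu=\mu$ and $\omega=p\varepsilon_u$ gives

$$\mu\{x:u\in B(x,p)\}\le2\gamma p\qquad\text{for every }u.\tag{2.1}$$

REMARK. In $R^d$, fix $\lambda\ge1$. Suppose that each window $W$ at $x$ satisfies $S(x,b)\subset W\subset S(x,\lambda b)$ for some $b\ge0$, and is star-shaped about every point of $S(x,b)$, as in Morse (1947). Stone's cone argument gives $\gamma\le C(1/(2\lambda))$. Indeed, among more windows than this through $u$, two have centers $x=u+se$ and $y=u+s'e'$, where $0\le s'\le s$ and $e,e'$ are unit vectors with $\|e-e'\|\le1/\lambda$. Then $u+se'\in S(x,b)$, so the window at $x$ contains $y$. In particular, closed balls have $\gamma\le C(\frac12)$ and $v=1$. Ellipsoids with bounded axis ratios also have finite $\gamma$ and $v$.

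Bounded eccentricity is not required. Boxes centered at $x$ with half-sides $h_1(t),\dots,h_d(t)$, for any nondecreasing functions $h_i$, have $v\le1$ and $\gamma\le2^d$: if two such boxes through $u$ have centers in the same orthant at $u$, the larger contains the center of the smaller. The cells of successively finer partitions of any $\mathcal X$ have $\gamma=1$ and $v\le1$, whatever their shapes. Balls in a space of finite global Nagata dimension also have finite $\gamma$ and $v$.

LEMMA 2. *Let $\gamma<\infty$, let $\omega$ be a nonrandom finite measure with finite support, and put $s=\lfloor2\gamma\,\omega(\mathcal X)\rfloor$. Let $U$ be the set of centers of windows $W$ with $1+K_n(W)\le\omega(W)$. Then*

$$E\,\mu(U)^m\le\binom{s+m}{m}\Big/\binom{n+m}{m},\qquad m=1,2,\dots.\tag{2.2}$$

*Consequently $n\mu(U)\le4\gamma\,\omega(\mathcal X)+2Z$, where $Z\ge0$, $EZ\le2$, $EZ^2\le4$, and $Z=0$ if $\omega=0$.*

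PROOF. Let $\mathcal F$ be the family of $m$-element sets $J\subset\{1,\dots,n+m\}$ such that, for every $j\in J$, some window $W$ at $X_j$ satisfies

$$1+\#\{i\le n+m:\ i\notin J,\ X_i\in W\}\le\omega(W).$$

By exchangeability,

$$E\,\mu(U)^m=P[X_{n+1},\dots,X_{n+m}\in U]=E|\mathcal F|\Big/\binom{n+m}{m}.$$

We bound $|\mathcal F|$ by the method of minimal transversals, as in Frankl and Pach (1984). The complement of $J\in\mathcal F$ meets every other member of $\mathcal F$. Let $T_J$ be a minimal subset of the complement that still does so. By minimality, each $j\in T_J$ has some $J'\in\mathcal F$ with $J'\cap T_J=\{j\}$. Hence there is a window $W$ at $X_j$ with

$$\#\{i\in T_J:X_i\in W\}\le1+\#\{i\le n+m:\ i\notin J',\ X_i\in W\}\le\omega(W).$$

Lemma 1, with $\nu=\sum_{i\in T_J}\varepsilon_{X_i}$, now gives $|T_J|\le s$.

The theorem of Bollobás (1965) concerns pairs $(J,T_J)$ with $|J|=m$ and $|T_J|\le s$, such that $J'\cap T_J$ is empty exactly when $J'=J$. It states that there are at most $\binom{s+m}{m}$ such pairs. This proves (2.2).

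Since $\binom{n+m}{m}\ge n^m/m!$, we get

$$Ee^{n\mu(U)/2}\le\sum_{m\ge0}2^{-m}\binom{s+m}{m}=2^{s+1}.$$

Thus $Z=(n\mu(U)/2-s)^+$ satisfies $P[Z>y]\le2e^{-y}$ for $y\ge0$. If $\omega=0$, then $U$ is empty. ∎

For $s<n$ the right side of (2.2) is the $m$th moment of a beta law. Related bounds occur in scenario optimization (Campi and Garatti, 2008) and for monotone error regions (Hanneke, 2016).

From now on $g=g(\theta,X)$ is a nonnegative integrable Borel function, $g_i=g(\theta_i,X_i)$, and $p_t=P[g>t/2]$. The variable $t$ runs through $2^j$, $j\in\mathbb Z$, and $N$ runs through $1,2,4,\dots$. The next lemma uses truncation along a geometric subsequence, in the manner of Etemadi (1981).

LEMMA 3. *Let $r\ge1$ and $Eg^r<\infty$. Let $R_{N,t}\ge0$ be random variables with mean and variance at most $cNp_t$. Then*

$$Q_N=\frac1N\sum_{t<\max_{i\le6N}g_i}t^rR_{N,t}\ \preceq\ 2^{r+1}c\,Eg^r.$$

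PROOF. The bound on the means follows from $\sum_tt^rp_t\le2^{r+1}Eg^r$. Since $\sum_NNP[g^r>N]<\infty$, almost surely $Q_N$ is eventually at most

$$Q_N'=N^{-1}\sum_{t^r\le N}t^rR_{N,t},$$

whose mean obeys the same bound.

Put $w_{N,t}=(t^r/N)^{1/2}$ if $t^r\le N$, and $w_{N,t}=0$ otherwise. Its sum over either index is less than $4$. The Minkowski and Cauchy–Schwarz inequalities give

$$\operatorname{Var}Q'_N\le c\Big(\sum_tw_{N,t}(t^rp_t)^{1/2}\Big)^2\le4c\sum_tw_{N,t}t^rp_t.$$

These variances are summable over $N$, so $Q_N'-EQ_N'\to0$ almost surely. ∎

Define

$$M_ng(x)=\sup_{W\text{ at }x}\frac{\sum_{i\le n}g_iI_W(X_i)}{\max\{1,K_n(W)\}}.$$

No size rule is imposed here, and $v$ may be infinite.

THEOREM 1. *Let $\gamma<\infty$. If $r>1$ and $Eg^r<\infty$, then*

$$\int(M_ng)^r\,d\mu\preceq c_r\gamma\,Eg^r,\tag{2.3}$$

*where $c_r$ depends only on $r$. For every $\eta=2^j$, $j\in\mathbb Z$, and with an absolute constant $c$,*

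$$\int M_ng\,d\mu\preceq\eta+c\gamma\,E\big[g\,(1+\log^+(g/\eta))\big].\tag{2.4}$$

*Conversely, suppose that a window system satisfies $\limsup\int(M_ng)^rd\mu\le A\,Eg^r$ almost surely, for all distributions and all bounded $g$. Then $\gamma\le\max\{1,2^rA\}$.*

PROOF. Let $3N\le n\le6N$, and divide the indices into three classes modulo $3$. Let $K^j(W)$ count the $X_i\in W$ with $i\le3N$ in class $j$. Let $H_j$ be the set of $i\le6N$ in class $j$ with $g_i>t/2$.

Suppose that the average of $g$ over a window $W$ exceeds $t$. The terms with $g_i>t/2$ then contribute more than $tK_n(W)/2$ to the sum, and those in some class $j$ contribute more than $tK_n(W)/6$. In particular $W$ contains one of the first $n$ observations from class $j$. Therefore

$$1+K^{j+1}(W)\le K_n(W)\le\omega_j(W),\qquad\text{where }\ \omega_j=\frac6t\sum_{i\in H_j}g_i\varepsilon_{X_i}.$$

Condition on class $j$, and apply Lemma 2 to the first $N$ observations of class $j+1$. Simultaneously for all $n\in[3N,6N]$, we obtain

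$$N\mu\{M_ng>t\}\le\frac{24\gamma}{t}\sum_{i\le6N}g_iI_{\{g_i>t/2\}}+R_{N,t},\tag{2.5}$$

where $R_{N,t}=2(Z_0+Z_1+Z_2)$. Each $Z_j$ vanishes unless $H_j$ is nonempty, an event of probability at most $2Np_t$. Hence $ER_{N,t}$ and $ER_{N,t}^2$ are at most $cNp_t$, with $c$ absolute.

For any $f\ge0$,

$$f^r\le\sum_t(2t)^rI_{\{f>t\}},\qquad f\le\eta+\sum_{t\ge\eta}tI_{\{f>t\}}.\tag{2.6}$$

When $f=M_ng$, only $t<\max_{i\le6N}g_i$ can contribute. For $r>1$, the sum $\sum_{t<2g}t^{r-1}$ is at most a constant times $g^{r-1}$. So (2.5) gives

$$\int(M_ng)^r\,d\mu\le\frac{c_r\gamma}{N}\sum_{i\le6N}g_i^r+2^rQ_N.$$

The strong law and Lemma 3 yield (2.3). The second inequality in (2.6) yields (2.4) in the same way, since at most $2+\log_2^+(g/\eta)$ values of $t$ lie in $[\eta,2g)$.

For the converse, take $m\ge2$ separated windows through a point $u$. Their centers are distinct and differ from $u$. Let $\mu$ be uniform on these $m+1$ points, and let $g=I_{\{X=u\}}$. At each center $\liminf M_ng\ge\frac12$ almost surely. Hence $m2^{-r}\le A$. ∎

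The logarithm in (2.4) can be removed when the range of scales is bounded.

LEMMA 4. *Let $\mathcal X=R^d$, $\gamma<\infty$ and $b_n/a_n\le\kappa$ for all $n$. Define $M_n'g$ like $M_ng$, using only windows with $S(x,a_n)\subset W\subset S(x,b_n)$. Then $\int M_n'g\,d\mu\preceq c\,Eg$, where $c$ depends only on $\gamma$, $\kappa$ and the norm.*

PROOF. Keep the notation of the last proof. Call such a window *full* if $K_n(W)\ge N\mu(S(x,a_n))/4$, and *sparse* otherwise. Covering $S(u,b_n)$ by balls of radius $a_n/2$, as in Lemma 2 of Spiegelman and Sacks, gives

$$\int_{S(u,b_n)}\frac{\mu(dx)}{\mu(S(x,a_n))}\le C\Big(\frac1{2\kappa}\Big).$$

So the supremum over full windows has integral at most $cN^{-1}\sum_{i\le6N}g_i$.

Now consider the set of $x$ at which some sparse window has average above $t$. By (2.6) and Lemma 3, it suffices to bound $N$ times its measure, for all $n\in[3N,6N]$, by one variable with mean and variance at most $cNp_t$.

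Let $W$ be such a window at $x$. It contains some $X_i$ with $i\le n$ and $i\in H_j$, for some $j$. Let $k$ be the power of $2$ with $k\le N\mu(S(x,a_n))<2k$. Then $1\le K_n(W)<k/2$, so $k\ge4$. Let $S_k(x)$ be the smallest closed ball about $x$, possibly of radius zero, with mass at least $k/N$. It lies in $S(x,a_n)$, and so

$$N\mu(S_k(x))<2k,\qquad 1+K^{j+1}(W)\le k,\qquad K^{j+2}(S_k(x))<k/2.$$

Form the set of Lemma 2 from $\omega=k\sum_{i\in H_j}\varepsilon_{X_i}$ and the counts $K^{j+1}$. Let $U_{jk}$ be the part of it on which $S_k(x)$ exists and has mass below $2k/N$. The quantity to be bounded is at most $\sum_{j,k}F_{jk}$, where

$$F_{jk}=N\mu\{x\in U_{jk}:K^{j+2}(S_k(x))<k/2\}.$$

By Lemma 2, $N\mu(U_{jk})\le L_{jk}=4\gamma k|H_j|+2Z_{jk}$. Since $|H_j|$ is binomial with parameters $2N$ and $p_t$, and $Z_{jk}$ vanishes with it,

$$EL_{jk}\le ckNp_t,\qquad\operatorname{Var}L_{jk}\le ck^2Np_t.$$

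Let $E'$ and $\operatorname{Var}'$ be conditional on classes $j$ and $j+1$. Chernoff's bound gives $P[K^{j+2}(S_k(x))\le k/2]\le e^{-k/8}$, so $E'F_{jk}\le e^{-k/8}L_{jk}$. Deleting the observation $X_i$ from the counts $K^{j+2}$ increases $F_{jk}$ by

$$d_i=N\mu\{x\in U_{jk}:X_i\in S_k(x),\ K^{j+2}(S_k(x))=k/2\}.$$

By (2.1) for closed balls, $d_i\le4C(\frac12)k$. Also $E'\sum_id_i\le(k/2)e^{-k/8}L_{jk}$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives

$$\operatorname{Var}'F_{jk}\le E'\sum_id_i^2\le ck^2e^{-k/8}L_{jk}.$$

Thus $F_{jk}$ is at most $e^{-k/8}L_{jk}+(F_{jk}-E'F_{jk})$, and this variable has mean and variance at most $ck^3e^{-k/8}Np_t$. Summing the means and the standard deviations over $j$ and $k$ finishes the proof. ∎

The dimension $v$ enters the sufficiency proof only through the next lemma.

LEMMA 5. *Let $\gamma,v<\infty$ and $k\ge1$. For a Borel function $\phi=\phi(\theta,X)$ with $|\phi|\le1$, put*

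$$Y_n(W)=\Big|\sum_{i\le n}\phi(\theta_i,X_i)I_W(X_i)-nE[\phi I_W(X)]\Big|,$$

$$D_n(x)=\sup\{Y_n(W)/(n\mu(W)):\ W\text{ at }x,\ n\mu(W)>k\}.$$

*Then $\int D_n\,d\mu\preceq ck^{-1/2}$, where $c$ depends only on $\gamma$ and $v$.*

PROOF. For those $l=k,2k,4k,\dots$ that are less than $n$, let

$$T_l(x)=l^{-1}\sup\{Y_n(W):\ W\text{ at }x,\ n\mu(W)\le2l\}.$$

Then $D_n\le\sum_lT_l$.

For a class of subsets of a set $B$ with dimension at most $v$, one has $E\sup_WY_n(W)\le c(n\mu(B))^{1/2}$, with $c$ depending only on $v$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). By Fubini's theorem and (2.1),

$$\int n\mu(B(x,2l/n))\,\mu(dx)\le4\gamma l.$$

Jensen's inequality now gives $E\int T_l\,d\mu\le cl^{-1/2}$. So $F=\sum_l\int T_l\,d\mu$ has mean at most $ck^{-1/2}$.

If one observation is replaced, its position changing from $u$ to $u'$, then $T_l(x)$ changes by at most $l^{-1}(I_B(u)+I_B(u'))$, where $B=B(x,2l/n)$. By (2.1), $F$ changes by at most $\beta_n=8\gamma(1+\log_2n)/n$. McDiarmid's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 6.2) gives

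$$P[F-EF>y]\le\exp\{-2y^2/(n\beta_n^2)\}.$$

This is summable in $n$ for each $y>0$, and the Borel–Cantelli lemma applies. ∎

THEOREM 2. *Let $\gamma,v<\infty$ and $b_n\to0$, and define $\Delta_n$ by (1.2) with rule (A) or (B). Then*

$$\int\Delta_n^r\,d\mu\to0\quad\text{almost surely and in mean}$$

*for every distribution of $(\theta,X)$, in each of the following cases:*

(i) *$r>1$ and $E|\theta|^r<\infty$;*

(ii) *$r=1$ and $E|\theta|\log^+|\theta|<\infty$;*

(iii) *$r=1$, $E|\theta|<\infty$, $\mathcal X=R^d$, and rule (A) is used with $\sup b_n/a_n<\infty$.*

PROOF. Put $g=|\theta|I_{\{|\theta|>L\}}$. Replacing $\theta$ by $\theta I_{\{|\theta|\le L\}}$ changes $\Delta_n(x)$ by at most $M_ng(x)+E[g\mid X=x]$. In case (iii), $M_n'$ may be used in place of $M_n$. In the three cases apply, respectively, (2.3), (2.4) with $\eta$ small, and Lemma 4. They show that the integral of the $r$th power of this change is $\preceq$ any prescribed positive number once $L$ is large.

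We may therefore assume that $|\theta|\le1$. Then $\Delta_n\le2$, and it is enough to prove that $\int\Delta_n\,d\mu\to0$ almost surely.

Fix $k\ge1$. Let $\Phi_n(x)$ be the supremum of $|\delta_n(W)-\delta(x)|$ over the windows $W\subset S(x,b_n)$ at $x$ with $n\mu(W)>k$. Let $D_n^{(1)}$ and $D_n^{(2)}$ be the functions of Lemma 5 for $\phi=1$ and for $\phi=(\theta-\delta(X))/2$. Let $f$ be a bounded function with Lipschitz constant $\ell$. We claim that

$$\Phi_n\le4D_n^{(1)}+4D_n^{(2)}+M_n|\delta-f|+\ell b_n+|\delta-f|.\tag{2.7}$$

This is clear where $D_n^{(1)}>\frac12$. Elsewhere each window in question has $K_n(W)\ge n\mu(W)/2>0$, and (2.7) follows by averaging the identity

$$\theta_i-\delta(x)=(\theta_i-\delta(X_i))+(\delta-f)(X_i)+(f(X_i)-f(x))+(f-\delta)(x).$$

Bounded Lipschitz functions are dense in $L_2(\mu)$. Hence Lemma 5 and (2.3), with exponent $2$, give

$$\limsup\int\Phi_n\,d\mu\le ck^{-1/2}\quad\text{almost surely}.\tag{2.8}$$

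Let $G_n$ be the set of centers of admissible windows with $n\mu(W)\le k$. Then $\Delta_n\le\Phi_n+2I_{G_n}$. Since $k$ is arbitrary, it remains to show that $\mu(G_n)\to0$.

Under (A), a ball of radius $a_n/2$ that meets $G_n$ has mass at most $k/n$. So $\mu(G_n)\le\mu(S^c)+kC(S,a_n/2)/n$ for every compact $S$, and $\mu$ is tight.

Under (B), each $x\in G_n$ has $K_n(B(x,k/n))\ge k_n$. By (2.1),

$$\int K_n(B(x,k/n))\,\mu(dx)\le2\gamma k,\tag{2.9}$$

and so $\mu(G_n)\le2\gamma k/k_n$. ∎

A *star body* is a nonempty compact set $V\subset R^d$ such that $sV$ lies in the interior of $V$ for $0\le s<1$. It need not be convex or symmetric. Part (b) of the next theorem is a counterpart of the converse to the $L\log L$ maximal theorem due to Stein (1969).

THEOREM 3. *Let $\mathcal V$ be a nonempty family of star bodies, Borel for the Hausdorff metric. Let the windows at $x$ be the sets $x+bV$ with $b>0$ and $V\in\mathcal V$, and let $b_n\to0$. Assume one of the following:*

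- *rule (A) is used, $\sup b_n/a_n=\infty$, and for some $\lambda$ all $V\in\mathcal V$ satisfy $S(0,1)\subset V\subset S(0,\lambda)$;*
- *rule (B) is used and $k_n/n\to0$.*

*Say that a distribution fails if $\int\Delta_n\,d\mu$ does not tend to $0$ in probability.*

(a) *If $\gamma=\infty$ or $v=\infty$, some distribution with $X$ bounded and $Ee^{|\theta|}<\infty$ fails. Thus, for each $r>1$, the conclusion of Theorem 2(i) holds if and only if $\gamma$ and $v$ are finite.*

(b) *Every law of $\theta$ with $E|\theta|<\infty$ and $E|\theta|\log^+|\theta|=\infty$ is the marginal of a distribution that has $X$ bounded and fails.*

PROOF. We begin with a construction that will be used twice. A *pattern* is a finite subset of $R^d$ with windows $W_x$ attached to some of its points. Suppose we are given patterns $\Pi_1,\Pi_2,\dots$ and a joint law of $\theta$ and a label. The label is either a dummy or a point of one of the patterns, and each such point has positive probability.

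Fix a unit vector $e$. We shall dilate and translate $\Pi_j$, windows included, into $S(2^{-j}e,2^{-j-2})$. Let $X$ be the new position of the label, with $X=0$ for the dummy. These balls are disjoint and omit $0$. So the counts $K_n(W_x)$, the averages $\delta_n(W_x)$, and the numbers

$$A_j=\sum_{x\text{ a center in }\Pi_j}\mu\{x\}\big(E[\theta\mid X\in W_x]-\delta(x)\big)$$

do not depend on how the patterns are moved.

Choose $\alpha,\beta>0$ with $S(x,\alpha)\subset W_x\subset S(x,\beta)$ for all windows of $\Pi_j$. Dilate $\Pi_j$ by $b_n/\beta$, where $n=n_j>n_{j-1}$ is so large that the pattern fits into its ball. Under (A), require also that $b_n/a_n\ge\beta/\alpha$. By the law of large numbers we can further arrange that, with probability at least $\frac12$, all these windows are admissible and satisfy $|\delta_n(W_x)-E[\theta\mid X\in W_x]|\le1$. On that event $\int\Delta_n\,d\mu\ge A_j-1$. Hence the distribution fails if $A_j\to\infty$.

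*Part (a) when $\gamma=\infty$.* Let $\Pi_j$ consist of $m\ge\exp(4^j)$ separated windows, their centers, and a common point $u$. Give each of the $m+1$ points probability $2^{-j}/(m+1)$. Put $\theta=4^j$ at $u$ and $\theta=0$ at the centers. Then $Ee^\theta\le2$, while $A_j=2^{j-1}m/(m+1)\to\infty$.

*Part (b).* Put $q_m=P[2^m<\theta\le2^{m+1}]$ for $m\ge1$. Changing the sign of $\theta$ if necessary, we have $\sum2^mq_m<\infty$ and $\sum m2^mq_m=\infty$. Choose $L$ with $P[|\theta|\le L]\ge\frac12$. Then choose $m_0$ with $2^{m_0}\ge L$ and $\sum_{m\ge m_0}2^{m+1}q_m\le\frac12$. Take a dilate $V$ of a member of $\mathcal V$, and a number $\Lambda$, such that $S(0,1)\subset V\subset S(0,\Lambda-2)$.

For each $m\ge m_0$ with $q_m>0$, form a pattern from the points $0,\Lambda e,\dots,\Lambda^me$. Attach to $\Lambda^le$, $1\le l\le m$, the window $\Lambda^l(e+V)$. This window contains that point and the preceding ones, and no others.

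Assign the event $\{2^m<\theta\le2^{m+1}\}$ to the point $0$ of this pattern. By independent randomization, assign a part of $\{|\theta|\le L\}$ of probability $2^lq_m$ to $\Lambda^le$. The choice of $m_0$ allows all these parts to be disjoint. Everything left over goes to the dummy.

The $l$th window has mass less than $2^{l+1}q_m$, so its mean response is at least $2^{m-l-1}-L$. At its center $\delta\le L$. The pattern therefore contributes at least

$$\sum_{l=1}^m2^lq_m(2^{m-l-1}-2L)\ge(m/2-4L)\,2^mq_m.$$

These numbers sum to $+\infty$. Let $\Pi_j$ be the union of widely separated translates of the patterns whose indices $m$ lie in the $j$th of a sequence of consecutive finite blocks. If the blocks are long enough, $A_j\to\infty$.

*Part (a) when $v=\infty$.* Let $\theta=\pm1$ be a fair sign independent of $X$, so that $\delta=0$. Let $X=\sum_j\xi_j$, where the digits $\xi_j$ are independent. Each $\xi_j$ is $0$ with probability $\frac12$, and is otherwise uniform on a finite set $P_j$ not containing $0$. We choose $n_j$, $P_j$ and $\tau_j>0$ inductively, starting from $\tau_0=1$.

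For each of the finitely many prefixes $(\xi_1,\dots,\xi_{j-1})$, call an observation with that prefix *favored* if its $j$th digit is $0$ or its response is $1$. The average response of the favored observations tends to $\frac13$, and its law does not involve $P_j$. Choose $n=n_j>n_{j-1}$ with $b_n\le\tau_{j-1}/8$ so that, with probability at least $0.9$, these averages exceed $\frac14$ for all prefixes. Under (B), include in this event that each prefix has at least $k_n$ favored observations. Under (A), require that $b_n/a_n\ge4\lambda^3$.

Let $P_j$ be a set of $10n^2$ points shattered by finitely many sets $bV$. It does not contain $0$. By increasing each $b$ slightly, we make sure that no point of $P_j\cup\{0\}$ lies on the boundary of any of these sets. Under (B), dilate the whole configuration into $S(0,b_n)$.

Under (A), let $s$ be the largest norm in $P_j$. A point of norm $s$ can be included while any other point is excluded, so all norms in $P_j$ are at least $s/\lambda$. It follows that nonempty proper subsets are cut out with $s/\lambda^2\le b\le s$. The empty set and $P_j$ itself are cut out with $b=s/(2\lambda^2)$ and $b=2s$. Dilate so that $2\lambda s=b_n$. All the sets then lie between $S(0,a_n)$ and $S(0,b_n)$.

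Finally choose $\tau_j\le\tau_{j-1}/2$ smaller than the distances between the points of $P_j\cup\{0\}$, and smaller than their distances to the boundaries of the chosen sets. Then $\|\sum_{i>j}\xi_i\|\le\tau_j/4$. By induction, the sums of distinct prefixes of length $j$ are more than $\tau_j$ apart.

Let $x$ be a value of $X$ with $j$th digit $0$, and let $bV$ be one of the chosen sets. The last two bounds show that $x+bV$ contains exactly those observations that share the first $j-1$ digits of $x$ and have $j$th digit in $bV$. With probability at least $0.9$, the nonzero $j$th digits in the sample are distinct. So, with probability at least $0.8$, every such $x$ has an admissible window containing exactly the favored observations with its prefix. On this event $\int\Delta_{n_j}\,d\mu\ge\frac18$. ∎

REMARK. Cases (i) and (ii) of Theorem 2 carry over to weighted averages. Keep $\gamma,v<\infty$ and $b_n\to0$. Let $\hat\delta_n(x)$ be a finite convex combination of averages $\delta_n(W)$, over windows $W\subset S(x,b_n)$ at $x$ with $K_n(W)\ge1$. The combination may depend measurably on $x$ and on all the data. Let $w_n(x)$ be the largest weight it gives to a single observation. Where no combination is specified, put $\hat\delta_n=0$ and $w_n=1$.

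If $\int w_n\,d\mu\to0$ almost surely, then $\int|\hat\delta_n-\delta|^r\,d\mu\to0$ almost surely and in mean. The truncation step is unchanged, since the coefficients can be held fixed. The windows with $n\mu(W)\le k$ have total coefficient at most

$$\min\{1,\ w_n(x)K_n(B(x,k/n))\}\le Lw_n(x)+L^{-1}K_n(B(x,k/n))$$

for every $L>0$. By (2.9), the integral of this coefficient tends to $0$ almost surely. The other windows are handled by (2.8).

For example, in $R^d$ take weights proportional to $J(\|X_i-x\|/h)$. Here $J\ge0$ is bounded and nonincreasing, vanishes beyond $1$, and has $J(t_0)>0$ for some $t_0>0$. The bandwidth $h\in[a_n,b_n]$ is any measurable function of $x$ and the data, and $na_n^d\to\infty$. The level sets of $J$ express the estimate as a convex combination of averages over balls, and

$$w_n(x)\le\min\Big\{1,\ \frac{J(0)}{J(t_0)\,K_n(S(x,t_0a_n))}\Big\}.$$

By Lemma 5 and the bound for $\mu(G_n)$ under (A), the count in the denominator exceeds $k/2$ outside a set whose measure has upper limit at most $ck^{-1/2}$ almost surely. Since $k$ is arbitrary, $\int w_n\,d\mu\to0$ almost surely, as required.
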